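# THE SAMPLE COST OF ACCURACY FOR SIGNED NARROW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two nearly cancelling neurons act as a discontinuous gate outside a thin wedge, and few examples fall in that wedge. We show that this creates a statistical–computational gap in noiseless learning. For normalized, bias-free networks of fixed width $k\ge3$ under Gaussian inputs, the sample complexity at squared error $\varepsilon$ is $\widetilde\Theta(d\varepsilon^{-1/3})$. For $k\ge12$, statistical query and low-degree lower bounds reach $\widetilde\Omega(\min\{d\varepsilon^{-1/2},\,d^{\Omega(k)}\varepsilon^{-1/3}\})$. Two proper polynomial-time learners attain the two branches, up to the value of the width-dependent exponent. Thus the optimal accuracy exponent $1/3$ is achievable at every fixed width, but in these models any exponent below $1/2$ forces a power of the dimension that grows with the width.

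## 1 INTRODUCTION

Exact labels can make regression very cheap: $d$ Gaussian examples determine a linear function on $\mathbb R^d$. A narrow ReLU network is linear on each of a bounded number of cones. The difficulty lies in cones that receive few examples and in locating the boundaries between cones.

Anonymous (2026) learns signed networks of width $k$ efficiently from $g(k)\varepsilon^{-O(k^2)}\widetilde O(d)$ examples. To explain why its proof rotates the target weights instead of projecting them, Appendix D of that paper examines a three-unit network proportional to

$$(\alpha|w|-|z|)_+ . \tag{1}$$

This function is nonzero with probability of order $\alpha$. Its residual variance given $w$ has order $\alpha^3$, whereas projecting its weights onto the $w$-axis costs order $\alpha^2$.

We ask what such wedges cost the learner. How many exact examples does accuracy $\varepsilon$ require, and can an efficient algorithm manage with that many? Both exponents in the example turn out to matter. The cube determines the statistical rate. The square determines the rate available with a width-independent power of $d$.

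### 1.1 MAIN RESULTS

Let $\mathcal F_k$ be the class of functions $F(x)=\sum_{i\le k}a_i\sigma(\langle u_i,x\rangle)$ with $\sigma(t)=\max(t,0)$, $\|u_i\|\le1$ and $\sum_i|a_i|\le1$. Examples are independent pairs with $X\sim\mathcal N(0,I_d)$ and $Y=F(X)$. The risk of $\widehat F$ is $\mathbb E(F(X)-\widehat F(X))^2$. We take $\varepsilon,\delta\in(0,1/2)$. The letter $g$ denotes a constant depending only on $k$, which may change between occurrences. The notation $\widetilde O$ hides a fixed power of $\log(d/\varepsilon\delta)$.

**Theorem 1 (Statistical rate).** *With $g\,\widetilde O(d\varepsilon^{-1/3})$ examples, one can find $\widehat F\in\mathcal F_k$ of risk at most $\varepsilon$ with probability $1-\delta$. For an absolute $c>0$, if $k,d\ge3$ and $\varepsilon\le c$, then every learner that succeeds with probability $1/2$ needs $c\,d\varepsilon^{-1/3}$ examples.*

We use two restricted models of computation. The oracle $\mathrm{VSTAT}(N)$ answers a query $\phi(X,Y)\in[0,1]$ of mean $\mu$ with error at most $\max\{1/N,\sqrt{\mu(1-\mu)/N}\}$ (Feldman et al., 2017). A statistic has *samplewise degree* $q$ if it is a sum of square-integrable functions that each depend on at most $q$ examples (Brennan et al., 2021). Both models allow arbitrary transformations of the exact label.

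**Theorem 2 (The gap).** *Let $k\ge12$, and let $m$ be the largest odd integer at most $k/4$. For $\varepsilon\le1/g$ and an integer $3\le q\le d/g$, put $\bar d=d/q$ and*

$$N_*=\frac1g\min\left\{\bar d\,\varepsilon^{-1/2},\ \bar d^{\,(m+4)/6}\varepsilon^{-1/3}\right\}. \tag{2}$$

*There is a random target in $\mathcal F_k$ with the following properties.*

*(a) No algorithm making at most $e^q/20$ queries to $\mathrm{VSTAT}(N_*)$ attains risk $\varepsilon$ with probability $1/2$.*

*(b) There is a null law $P_0$ of $(X,Y)$ under which every predictor has squared loss above $4\varepsilon$, and every statistic $T$ of $N\le N_*$ examples with samplewise degree $q$ satisfies $|\mathbb ET-\mathbb E_0T|\le\frac1{10}\sqrt{\operatorname{Var}_0T}$.*

**Theorem 3 (Polynomial-time rates).** *For each $k$, two algorithms return $\widehat F\in\mathcal F_k$ of risk at most $\varepsilon$ with probability $1-\delta$. They use, respectively,*

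*(a) $g\,\widetilde O(d\varepsilon^{-1/2})$ examples and $\varepsilon^{-g}\widetilde O(d^3)$ operations;*

*(b) $g\,d^{g}\widetilde O(\varepsilon^{-1/3})$ examples and $\widetilde O((d/\varepsilon)^{g})$ operations.*

Taking $\varepsilon=\bar d^{-(m-2)}$ in (2) shows that a bound $d^a\varepsilon^{-b}$ in these models requires $a\ge1+(\tfrac12-b)(m-2)$. If $a$ is independent of width, then $b\ge1/2$. Theorem 3(a) attains $b=1/2$ with $a=1$.

These results have three limits. Theorem 2 concerns restricted models, which lattice methods evade in some other noiseless problems (Song et al., 2021). The dimension exponent in the second branch is located only between $\Omega(k)$ and an unspecified $g$. Finally, we optimize sample counts, and do not improve the running time of Anonymous (2026).

### 1.2 PROOF OVERVIEW

**Errors spread along hyperplanes.** A finite-difference identity shows that an error of height $h$ costs squared norm at least $h^3/g$. Errors of squared norm $\varepsilon$ are therefore visible on an $\varepsilon^{1/3}/g$ fraction of the examples (Section 3).

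**Visible errors can have hidden directions.** Cancelling pairs build a function proportional to $\alpha wS(y)$ outside wedges of mass $O_k(\alpha)$, where $S$ is a sector pattern in a hidden plane. Low-order moments carry information about the plane only through the wedges, although the squared norm can have order $\alpha^2$ (Section 4).

**Thin cones can be magnified.** Both learners repeatedly stretch the input in directions where a cone is thin. Each step needs only constant relative accuracy, so the sample cost is inversely proportional to the mass of the cone. Second moments recover the slopes (Section 5). Higher moments also recover the boundaries (Section 6).

### 1.3 RELATED WORK

**Function learning.** Chen et al. (2023) gave the first polynomial-time learner for each fixed width. Table 1 lists sample bounds for signed networks. Nonnegative networks have fully polynomial learners (Zheng, 2026; Diakonikolas et al., 2026). Liu & Yan (2027) obtain accuracy exponent $O((r+1)^2)$ with $r$ negative coefficients.

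Table 1: Examples needed for signed networks at squared error $\varepsilon$, omitting logarithms and width-only factors.

| Work | Examples |
|---|---|
| Chen et al. (2022a) | $d\exp(\mathrm{poly}(k/\varepsilon))$ |
| Diakonikolas & Kane (2024) | $(d/\varepsilon)^{O(k)}$ |
| Anonymous (2026) | $d\varepsilon^{-O(k^2)}$ |
| Theorem 3 | $\min\{d\varepsilon^{-1/2},d^{g}\varepsilon^{-1/3}\}$ |
| Theorem 2 (restricted lower bound) | $\min\{d\varepsilon^{-1/2},d^{\Omega(k)}\varepsilon^{-1/3}\}$ |
| Theorem 1 (unlimited time, tight) | $d\varepsilon^{-1/3}$ |

**Lower bounds.** The correlational bounds of Goel et al. (2020) and Diakonikolas et al. (2020) concern statistics linear in the label. We borrow planar rotational symmetry from the latter. General statistical query bounds with exact labels are known for two hidden layers (Chen et al., 2022b). Our analysis uses conditional Hermite coefficients, as in Damian et al. (2025). Singular conditional laws were previously handled by Diakonikolas et al. (2023; 2025).

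**Techniques.** From Anonymous (2026) we take the rotation lemma, the distance to a finite set of linear forms, the relation between scaling and a trace, and the control of selected directions by integration by parts. Finding slopes one at a time follows work on mixed regression (Li & Liang, 2018). Localization is standard (Awasthi et al., 2017), and Zheng (2026) combines it with a cubic approximation error for positive networks. Annihilating ridge functions by directional differences is classical (Diaconis & Shahshahani, 1984).

## 2 PRELIMINARIES

**Notation.** Write $\gamma$ for standard Gaussian measure, $\|\cdot\|_2$ for its $L_2$ norm, $P_W$ for orthogonal projection, and $v_W(F)=\mathbb E\operatorname{Var}(F(X)\mid P_WX)$.

A *difference network* is $D=F-G$ with $F,G\in\mathcal F_k$. It is 2-Lipschitz and depends only on the span $V$ of its weights, with $r=\dim V\le2k$. Homogeneity gives the *radial property*: under the probability measure proportional to $|D|^j\gamma$, the length $\|P_VX\|$ has law $\chi_{r+j}$, and $P_{V^\perp}X$ is an independent standard Gaussian.

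**Cells.** The hyperplanes of the units cut $\mathbb R^d$ into open convex cones, called cells. There are at most $4^k$ for $D$, and at most $2^k$ for $F$. The network is linear on each cell $K$. Write $\mathbb E_K,\mathbb P_K$ for conditioning on $X\in K$, and $\Sigma_K=\mathbb E_KXX^\top$.

**Lemma 4 (Moments on a cell).**

*(i) $\gamma(K)^2I/g\preceq\Sigma_K\preceq2kI$ and $\gamma(K)^2\le\det\Sigma_K\le g\gamma(K)^2$.*

*(ii) If $\xi$ consists of at most $8k$ linear forms and $\Gamma=\mathbb E_K\xi\xi^\top$, then $\mathbb E_Ke^{-\|\xi\|^2}\le g\det(I+\Gamma)^{-1/2}$.*

*(iii) For a nonzero linear form $\xi$ and an event $E$, we have $\mathbb P_K(\xi^2\le t^2\mathbb E_K\xi^2)\le gt$ and $\mathbb E_K[\xi^2\mathbf 1_E]\le g\,\mathbb P_K(E)^{1/2}\mathbb E_K\xi^2$.*

**Frames.** A *frame* is a matrix $A$, possibly with no rows, whose rows are orthogonal and longer than one. Let $J(A)$ be the product of their lengths and $W$ their span. The *stretched input* is $\widetilde X=(AX,P_{W^\perp}X)$. The frame *fits* $K$ if $A\Sigma_KA^\top\preceq I$.

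**Lemma 5 (Magnification).** *A frame fitting $K$ has at most $r$ rows, and $J(A)\le g/\gamma(K)$. If also $\mathbb E_K\widetilde X\widetilde X^\top\succeq\eta^2I$ with $\eta\le1$, then $J(A)\ge\eta^{4k}/(g\gamma(K))$.*

Appendix A proves both lemmas.

**Updating a frame.** Fix $\eta>0$ and a bound on the size and norm of $\Gamma\succeq0$. There is a finite set of lower-triangular matrices with positive diagonal that always contains an $L$ with

$$L\Gamma L^\top\preceq I,\qquad \det L\ge\tfrac12\det(\Gamma+\eta^2I)^{-1/2}. \tag{3}$$

Indeed, the inverse Cholesky factor of $\Gamma+\eta^2I$ satisfies both inequalities strictly. It therefore works on a neighborhood of $\Gamma$, and compactness applies.

Let $B\perp W$ be a subspace with orthonormal coordinates $X_B$, and let $\Gamma$ be the second moment of $\xi=(AX,X_B)$ on $K$. Write $L\xi=A'X$, rotate the rows of $A'$ to be orthogonal, and delete those of length at most one. The result is a frame fitting $K$, with $J\ge J(A)\det L$.

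**Complexity conventions.** We count real arithmetic and elementary functions, and allow exact eigendecompositions at cubic cost. A *guess* means trying every element of a finite list. Branches at the same depth share one fresh batch, and all branches are cut off at the stated depth and dimension bounds. Moment estimates need to be accurate only along one correct branch, which is determined by earlier batches.

## 3 A CUBIC INEQUALITY AND THE STATISTICAL RATE

**Lemma 6 (Errors cannot concentrate).** *For a difference network, let $h=\max_{\|x\|\le1}|D(x)|$. Then $h^3\le g\|D\|_2^2$ and $\mathbb ED^4\le g\|D\|_2^{10/3}$.*

*Proof.* Work in $V$, assume $h>0$, and let $x_0$ attain $h$. Draw $y$ uniformly from the ball of radius $h/4$ about $x_0$, so that $|D(y)|\ge h/2$. For each nonzero weight $u_i$, independently draw $z_i$ uniformly from the unit ball of $u_i^\perp$. Translation by $z_i$ leaves unit $i$ unchanged, so

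$$\sum_S(-1)^{|S|}D(y_S)=0,\qquad y_S=y+\sum_{i\in S}z_i,$$

where $S$ ranges over all sets of these units.

The component of $y$ along $u_i$ has density at most $g/h$. Hence $y+z_i$ has Lebesgue density at most $g/h$, and so does $y_S$ whenever $i\in S$. Since $\|y_S\|\le2k+2$, its density relative to $\gamma$ is also at most $g/h$. Therefore

$$h/2\le\sum_{S\ne\emptyset}\mathbb E|D(y_S)|\le4^k\sqrt{g/h}\,\|D\|_2 .$$

This is the first claim. Polar coordinates give $\mathbb ED^4\le(r+2)h^2\|D\|_2^2$, which proves the second. □

**Lemma 7 (Selection and fitting).** *Each statement holds with probability $1-\delta$.*

*(i) Given $n$ members of $\mathcal F_k$ with least risk $R_0$, one can select a member of risk at most $2R_0+\varepsilon/4$ using $g\varepsilon^{-1/3}\log(2n/\delta)$ examples.*

*(ii) Given $n$ subspaces of dimension at most $g$, one can find a member of $\mathcal F_k$ of risk at most $8\min_Wv_W(F)+\varepsilon/2$. This takes $g\varepsilon^{-1/3}\log(2n/\varepsilon\delta)$ examples and evaluates $n\varepsilon^{-g}$ networks on them.*

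*Proof.* By Lemma 6, the squared loss of a candidate of risk $R$ has variance at most $gR^{5/3}$. A block of $g\varepsilon^{-1/3}$ examples thus estimates $R$ within $(R+\varepsilon/4)/3$ with probability $7/8$. Take medians over $O(\log(2n/\delta))$ blocks and choose the smallest estimate. This proves (i).

For (ii), enlarge each subspace to dimension at least $\min(k,d)$. Lemma 5 of Anonymous (2026) states that any such subspace $W$ contains the weights of some $G\in\mathcal F_k$ with $\|F-G\|_2^2\le2v_W(F)$. The networks in $\mathcal F_k$ with weights in $W$ have an $L_2$ net of radius $\sqrt\varepsilon/4$ and size $(g/\varepsilon)^{k(\dim W+1)}$. Apply (i) to the union of these nets. □

*Proof of Theorem 1.* Apply Lemma 7(i) to the net for $W=\mathbb R^d$. For the lower bound, Appendix B plants (1) in a random direction. □

## 4 HIDING A PLANE BEHIND CANCELLING PAIRS

### 4.1 THE CONSTRUCTION

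Let $m\ge3$ be odd and $0<100\alpha\le\beta\le1/m$. For $y\in\mathbb R^2$ and $e_\theta=(\cos\theta,\sin\theta)$, define

$$r_\theta(w,y)=\sigma(\langle e_\theta,y\rangle+\alpha w)-\sigma(\langle e_\theta,y\rangle),\qquad f=\frac1{8m}\sum_{i=1}^m\left(r_{2\pi i/m}-r_{2\pi i/m+\beta}\right).$$

Write $x=(w,z)\in\mathbb R\times\mathbb R^{d-1}$. The target is $F_U(x)=f(w,U^\top z)$, where $U$ has two uniformly random orthonormal columns. It has $4m$ units with inner norms at most $\sqrt2$, so rescaling puts it in $\mathcal F_k$.

Let $\mathcal R$ be the event that $|\langle e_\theta,y\rangle|\le\alpha|w|$ for one of the $2m$ angles. Outside $\mathcal R$, we have $r_\theta=\alpha w\mathbf 1\{\langle e_\theta,y\rangle>0\}$, and hence

$$f(w,y)=\frac{\alpha w}{8m}S(y).$$

Because $m$ is odd, $S$ is alternately $1$ and $-1$ on $2m$ equally spaced sectors of angle $\beta$, and is zero elsewhere. Both $f$ and $S$ are invariant under rotation by $2\pi/m$.

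Given $w$ with $1\le|w|\le2$, each of the labels $\pm\alpha w/(8m)$ has probability at least $m\beta/(2\pi)-4m\alpha\ge m\beta/10$. Consequently,

$$v:=\mathbb E\operatorname{Var}(f\mid w)\ge\alpha^2\beta/g. \tag{4}$$

### 4.2 CONDITIONAL MOMENTS

Let $h_a$ be the orthonormal Hermite polynomials and $\mathbf h_j$ the normalized Hermite tensors. On $\mathbb R^2$, the function $\|\mathbf h_j(y)\|^2=\sum_{a+b=j}h_a(y_1)^2h_b(y_2)^2$ is radial and has mean $j+1$. Put

$$\zeta_j=\mathbb E[\mathbf h_j(y)\mid w,f(w,y)],\qquad\lambda_j^2=\mathbb E\|\zeta_j\|^2.$$

**Lemma 8 (Low orders see only the wedges).** *We have $\lambda_1=0$. Also, $\lambda_j^2\le8m\alpha(j+1)$ for $1\le j<m$, and $\lambda_j^2\le4m\beta(j+1)$ for all $j\ge1$.*

*Proof.* Rotational symmetry gives $\lambda_1=0$.

Suppose the plane is partitioned into finitely many cones $E$, not necessarily convex, with $\mathbb E[\mathbf h_j\mathbf 1_E]=0$. Suppose also that outside an event $\mathcal B$, the label is determined by $w$ and the cone containing $y$. We claim that

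$$\lambda_j^2\le2\,\mathbb E[\|\mathbf h_j\|^2\mathbf 1_{\mathcal B}]+2(j+1)\mathbb P(\mathcal B). \tag{5}$$

By Jensen's inequality, we may reveal $y$ on $\mathcal B$ and the cone outside $\mathcal B$. The event $\mathcal B$ then contributes $\mathbb E[\|\mathbf h_j\|^2\mathbf 1_{\mathcal B}]$. For fixed $w$, a cone contributes

$$\frac{\|\mathbb E[\mathbf h_j\mathbf 1_{E\setminus\mathcal B}]\|^2}{\mathbb P(E\setminus\mathcal B)}=\frac{\|\mathbb E[\mathbf h_j\mathbf 1_{E\cap\mathcal B}]\|^2}{\mathbb P(E\setminus\mathcal B)}.$$

If $\mathbb P(E\cap\mathcal B)\le\mathbb P(E\setminus\mathcal B)$, Cauchy–Schwarz bounds the right side by $\mathbb E[\|\mathbf h_j\|^2\mathbf 1_{E\cap\mathcal B}]$. Otherwise it bounds the left side by

$$\mathbb E[\|\mathbf h_j\|^2\mathbf 1_E]=(j+1)\mathbb P(E)\le2(j+1)\mathbb P(E\cap\mathcal B).$$

Summing over cones and averaging over $w$ proves (5).

Cramér's inequality gives $h_a(t)^2\varphi(t)\le1/2$, where $\varphi$ is the normal density. A centered strip of half-width $t$ therefore contributes at most $(j+1)t$ to $\mathbb E\|\mathbf h_j\|^2$. Thus $\mathbb E[\|\mathbf h_j\|^2\mathbf 1_{\mathcal R}]\le2m\alpha(j+1)$, and $\mathbb P(\mathcal R)\le2m\alpha$.

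For $j<m$, apply (5) to the level sets of $S$, with $\mathcal B=\mathcal R$. Their indicators have only angular frequencies divisible by $m$, so they are orthogonal to every mean-zero polynomial of degree below $m$. For general $j$, use the single cone $\mathbb R^2$ and $\mathcal B=\mathcal R\cup\{S\ne0\}$, noting that $\mathbb P(S\ne0)=m\beta/\pi$. □

### 4.3 PROOF OF THEOREM 2

*Parameters.* For a large constant $g_0$ depending on $k$, take

$$\alpha=g_0\max\{\varepsilon^{1/2},\ \varepsilon^{1/3}\bar d^{-(m-2)/6}\},\qquad\beta=\min\{1/m,\ 100\alpha\bar d^{\,m/2-1}\}.$$

Then $100\alpha\le\beta$ for small $\varepsilon$. Also $\alpha^2\beta\ge g_0^2\varepsilon/m$, so (4) gives $v>4\varepsilon$.

Let $P_U$ be the law of an example. Under $P_0$, the pair $(w,Y)$ keeps its law and $z$ is an independent standard Gaussian. Every predictor has loss at least $v$ under $P_0$.

*Correlations.* The law $P_U$ has a singular part, so first replace $z$ by $tz+\sqrt{1-t^2}z'$, with $t<1$ and $z'$ an independent Gaussian. By Mehler's formula, the resulting density relative to $P_0$ is

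$$\mathcal L_{U,t}=\sum_{j\ge0}t^j\langle\zeta_j,\mathbf h_j(U^\top z)\rangle.$$

With $\rho=\|U^\top U'\|_{\rm op}$, Lemma 8 gives

$$|\langle\mathcal L_{U,t}-1,\mathcal L_{U',t}-1\rangle_{P_0}|\le\sum_{j\ge1}\lambda_j^2\rho^j\le\Xi:=g\,\frac{\alpha\rho^2+\beta\rho^m}{(1-\rho)^2}. \tag{6}$$

Let $U,U'$ be independent. Each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector, so $\|\rho\|_{L_s}\le C\sqrt{s/d}$.

The Gram determinant of the four columns is at most $1-\rho^2$. By Gram–Schmidt, it is a product of independent $\mathrm{Beta}(\frac{d-3}2,1)$ and $\mathrm{Beta}(\frac{d-4}2,1)$ variables. A $\mathrm{Beta}(a,1)$ variable has moment $a/(a-s)$ of order $-s$. Hence $\|(1-\rho)^{-1}\|_{L_s}\le8$ for $1\le s\le(d-4)/4$. Cauchy–Schwarz now yields

$$\|\Xi\|_{L_q}\le g(\alpha\bar d^{-1}+\beta\bar d^{-m/2})\le g\alpha/\bar d\le\frac1{200N_*}, \tag{7}$$

where the last inequality fixes the constant in (2).

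A weak limit of measures whose densities are bounded in $L_2$ has a density with the same bound. The bounds below, obtained by averaging (6), therefore persist as $t\uparrow1$.

*Queries.* If a set of $U$ has probability at least $e^{-q}$, then (6) and Hölder's inequality show that the mixture of $P_U$ over this set has $\chi^2$-divergence at most $e^2\|\Xi\|_{L_q}<1/(2N_*)$ from $P_0$.

Let a query have means $\mu_U,\mu_0$ under $P_U,P_0$, and put $\Delta=|\mu_U-\mu_0|$. If $\mu_0$ is an illegal answer for $U$, then $\Delta>1/N_*$ and

$$\mu_0(1-\mu_0)\le\mu_U(1-\mu_U)+\Delta\le2N_*\Delta^2 .$$

Average over those $U$ for which the answer is illegal and $\mu_U-\mu_0$ has a given sign. The query has null variance at most $\mu_0(1-\mu_0)$, so Cauchy–Schwarz makes the divergence of this mixture at least $1/(2N_*)$. Thus $\mu_0$ is illegal with probability at most $2e^{-q}$.

Fix the algorithm's randomness and answer with $\mu_0$ whenever it is legal. With probability at least $0.9$ over $U$, the algorithm sees the null transcript and returns one fixed function. The Hermite expansion in $z$ gives

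$$\|F_U-F_{U'}\|_2^2\ge2(1-\rho)v>4\varepsilon\qquad\text{when }\rho\le1/2.$$

That function is therefore accurate with probability at most $\mathbb P(\rho>1/2)\le16/(d-1)\le0.1$. This proves (a).

*Low-degree statistics.* For $j\le q$, (6) shows that $\mathbb E_U(P_U-P_0)^{\otimes j}$ has a density of squared $L_2(P_0^{\otimes j})$ norm at most $\|\Xi\|_{L_q}^j$. Expand $T$ in its Hoeffding decomposition under the null. Its components are orthogonal and involve at most $q$ examples. The planted mean of a component on $j$ examples is its integral against this signed measure. Hence

$$|\mathbb ET-\mathbb E_0T|^2\le\operatorname{Var}_0T\sum_{j=1}^q\binom Nj\|\Xi\|_{L_q}^j\le(e^{1/200}-1)\operatorname{Var}_0T.$$

This proves (b). □

A successful learner would solve the testing problem in (b) with $O(1/\beta)$ further examples. Under $P_0$, every predictor errs by at least $\alpha/(8m)$ with probability $\Omega(m\beta)$. For a predictor of risk $\varepsilon$, Markov's inequality gives less than half that probability once $g_0$ is large.

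## 5 RECOVERING SLOPES FROM SECOND MOMENTS

The first learner finds the slope $\ell_K$ of $F$ on every sufficiently heavy cell, including thin wedges.

### 5.1 ONE MAGNIFICATION STEP

Let $\mathcal J$ be a set of cells of $F$ with total mass $Q$. Write $\mathbb E_{\mathcal J}$ for conditioning on their union, and $\pi_K=\gamma(K)/Q$. A *state* $(A,c,s)$ consists of a frame, a vector and a positive scale. It *fits* $K$ if $(AX,(Y-\langle c,X\rangle)/s)$ has second moment at most $I$ on $K$.

**Lemma 9 (Progress).** *There is $\kappa\ge1$, depending only on $k$, with the following property. Suppose a state fits $K\in\mathcal J$ and $\pi_K\ge\pi_*:=2^{-k}\kappa^{-2^k}$. Given at most $k+2$ estimates of matrices (9) to operator error $1/g$, one of $g$ guesses produces a state $(A',c',s')$ fitting some $K'\in\mathcal J$ with*

$$\pi_{K'}\ge\pi_K/\kappa,\qquad\frac{\pi_{K'}J(A')}{s'}\ge2\,\frac{\pi_KJ(A)}s. \tag{8}$$

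*Proof.* We grow a subspace $B\perp W$, starting from zero. Put $n=\dim(W+B)$, $w=P_{W+B}X$, $P=I-P_{W+B}$ and $Z=PX$. Define

$$\xi=\Big(AX,\ X_B,\ \frac{Y-\langle c,X\rangle}s\Big),\qquad\psi_t=e^{(\|w\|^2-t^2\|\xi\|^2)/2},\qquad H(t)=t^n\,\mathbb E_{\mathcal J}\psi_t .$$

The vector $\xi$ has $n+1$ coordinates and is linear on each cell. Since $\|w\|\le\|\xi\|$, we have $\psi_t\le e^{-t^2\|\xi\|^2/4}$ for $t\ge2$. While $\dim B\le k+1$, we have $\mathbb E_K\|\xi\|^2\le R:=(k+1)(2k+1)$. Jensen's inequality then gives $H(2)\ge\pi_Ke^{-2R}$.

The cells are invariant under dilation, and $w,\xi$ are homogeneous. Differentiating a dilation of $X$ therefore gives

$$\mathbb E_{\mathcal J}[\psi_t(\|X\|^2-d)]=\mathbb E_{\mathcal J}[\psi_t(\|w\|^2-t^2\|\xi\|^2)].$$

Equivalently, $H'(t)=t^{n-1}\mathbb E_{\mathcal J}[\psi_t(\|Z\|^2-d+n)]$. For a constant $T$ chosen below, the matrix

$$M=\int_2^Tt^{n-1}\,\mathbb E_{\mathcal J}[\psi_t(ZZ^\top-P)]\,dt \tag{9}$$

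thus has trace $H(T)-H(2)$. Its range lies in $PV'$, where $V'=V+\operatorname{span}(c)$, so its rank is at most $k+1$.

*A decrease in $H$ gives a direction.* If $H(T)<H(2)/2$, then $\|M\|_{\rm op}\ge\lambda:=\pi_*e^{-2R}/(2k+2)$. Take a symmetric estimate of error $\zeta\le\lambda/2$ that vanishes on $W+B$. Add to $B$ a unit eigenvector $b$ whose eigenvalue has largest magnitude.

Let $u\perp V'+W$ be a unit vector. Translation along $u$ preserves the cells and the label, and $\partial_u\psi_t=(1-t^2)\langle P_Bu,X\rangle\psi_t$. With $B$ as it was before the addition, integration by parts gives

$$u^\top\mathbb E_{\mathcal J}[\psi_t(ZZ^\top-P)]\,b=-t^2\,\mathbb E_{\mathcal J}[\psi_t\langle P_Bu,X\rangle\langle b,X\rangle].$$

Hence $|\langle u,b\rangle|\le(2/\lambda)(\zeta+g\|P_Bu\|)$. If $\zeta$ is small enough in terms of $k$, then $\|P_Bu\|<1$ for all such $u$ after $k+2$ additions. But a $(k+2)$-dimensional subspace of $W^\perp$ contains such a $u$. So $H(T)\ge H(2)/2$ at some stage with $\dim B\le k+1$. Guess this stage.

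*Otherwise some cell is thin.* At that stage, some $K'\in\mathcal J$ satisfies

$$\pi_{K'}\mathbb E_{K'}\psi_T\ge2^{-k-1}e^{-2R}T^{-n}\pi_K. \tag{10}$$

Let $\Gamma=\mathbb E_{K'}\xi\xi^\top$. Lemma 4(ii) gives $\mathbb E_{K'}\psi_T\le gT^{-n-1}\det(\Gamma+T^{-2}I)^{-1/2}$. The label coordinate supplies the extra power of $T$. Consequently,

$$\pi_{K'}\det(\Gamma+T^{-2}I)^{-1/2}\ge T\pi_K/g_1, \tag{11}$$

where $g_1\ge1$ does not depend on $T$ or $\pi_*$. Choose $T=4g_1$. Since $\psi_T\le1$ and $n\le2k+1$, (10) gives the first part of (8), with $\kappa$ independent of $\pi_*$.

Inequality (11) also gives $\|\Gamma\|_{\rm op}\le T^{2n}\pi_*^{-2}$. Guess $L$ from (3) with $\eta=1/T$. As $L$ is lower triangular, only the last coordinate of $L\xi$ involves $Y$. It has the form $(Y-\langle c',X\rangle)/s'$. Update the frame using the other coordinates. The new state fits $K'$, and $J(A')/s'\ge(\det L)J(A)/s$. Now (3) and (11) give the second part of (8). □

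### 5.2 FROM ONE SLOPE TO A SUBSPACE

**Proposition 10.** *For $p\in(0,1/2)$, one can use $gp^{-1}d\,\mathrm{polylog}(1/p\delta)$ examples to list $p^{-g}$ subspaces of dimension at most $2^k$. With probability $1-\delta$, one of them satisfies*

$$\mathbb P\big(\|P_{W_*^\perp}\nabla F(X)\|>p\big)\le p. \tag{12}$$

*Proof.* First suppose we can condition on a set $\mathcal J$ of mass $Q\ge p$. The state with empty frame, $c=0$ and $s=\sqrt{2k}$ fits the heaviest cell, whose weight is at least $2^{-k}$. Iterate Lemma 9. Each newly visited cell has at least $1/\kappa$ times the weight of an earlier one. There are at most $2^k$ cells, so all visited weights stay at least $\pi_*$.

Lemma 5 gives $J(A)\le g/p$. After $i$ steps, (8) therefore forces $s\le g2^{-i}/p$. Since $\mathbb E_K\langle\ell_K-c,X\rangle^2\le s^2$, Lemma 4(i) gives $\|\ell_K-c\|\le g2^{-i}/p^2$. Thus $O(\log(g/p\tau))$ steps find the slope of some cell in $\mathcal J$ within any desired $\tau$.

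Now keep a list $\mathcal C$, initially empty, and put $\Delta_K=\operatorname{dist}(\ell_K,\mathcal C)$. Let $\Lambda=g/p^2$ be large. Among $\rho=p\Lambda^{-2j-1}$, $0\le j\le2^k$, guess one for which $(\rho/\Lambda,\rho\Lambda]$ contains no $\Delta_K$. Set $\mathcal J=\{K:\Delta_K>\rho\Lambda\}$. The observable test

$$\min_{c\in\mathcal C}|Y-\langle c,X\rangle|>\rho \tag{13}$$

disagrees with membership in these cells with probability at most $4^k/\Lambda$. Indeed, a centered Gaussian of standard deviation above $\rho\Lambda$ lies in $[-\rho,\rho]$ with probability at most $1/\Lambda$. One of standard deviation at most $\rho/\Lambda$ leaves this interval with at most the same probability. Appendix C shows that (13) suffices to estimate (9) within the stated sample count.

While $\mathcal J$ has mass above $p$, append a slope estimate with $\tau=p\Lambda^{-2^{k+1}-2}$. Its cell never enters $\mathcal J$ again, so there are at most $2^k$ rounds. Guess when to stop. Every cell outside the final $\mathcal J$ has $\Delta_K\le p$, so $W_*=\operatorname{span}\mathcal C$ satisfies (12). The depth is $g\log(1/p)$, with $g$ choices per step. □

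**Lemma 11 (Slopes control prediction).** *Condition (12) implies $v_{W_*}(F)\le gp^2$.*

*Proof sketch.* Group nearly parallel units. The total gradient jump of a group is the difference between two good slopes, so it is close to $W_*$. Replacing each group by one unit in $W_*$ changes $F$ by at most $gp$ in $L_2$. Appendix D gives the full proof.

## 6 RECOVERING CELLS FROM HIGHER MOMENTS

The second learner improves a current hypothesis $G\in\mathcal F_k$. Let $D=F-G$, whose values are observable, and suppose $\|D\|_2^2\ge\varepsilon$. Put $\theta=4^{-k}/32$. Call a cell of $D$ *significant* if $\|D\mathbf 1_K\|_2\ge\theta\|D\|_2$. Cauchy–Schwarz and Lemma 6 give

$$\gamma(K)\ge\theta^4\|D\|_2^4/\mathbb ED^4\ge\varepsilon^{1/3}/g .$$

Thus every frame fitting a significant cell has $J(A)\le g\varepsilon^{-1/3}$. For such a frame, define

$$\omega_1=\frac{D^2}{\|D\|_2^2}\,e^{-\|AX\|^2},\qquad\omega_2=\sqrt{J(A)}\,\frac D{\|D\|_2}\,e^{-\|AX\|^2}.$$

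The nonnegative weight $\omega_1$ locates thin directions. The signed weight $\omega_2$ is used once the cell is no longer thin.

**Lemma 12 (A subspace for all Lipschitz tests).** *Fix $\vartheta>0$ depending only on $k$, and $\omega\in\{\omega_1,\omega_2\}$. From $g\,d^g\varepsilon^{-1/3}\log(d/\delta)$ examples, one can compute $B\perp W$ of dimension at most $2k$ with the following property, with probability $1-\delta$. If $|\phi|\le1$, $\phi$ is 1-Lipschitz in $\widetilde X$, and $\mathbb E[\phi\mid P_{W+B}X]=0$, then $|\mathbb E\,\omega\phi|\le\vartheta$.*

*Proof sketch.* The weighted Hermite tensors are supported on $P_{W^\perp}V$. Their leading singular space preserves all moments up to a large constant order, and these moments control Lipschitz tests. Appendix E gives the full proof.

**Proposition 13.** *With $g\,d^g\widetilde O(\varepsilon^{-1/3})$ examples, one can list $\varepsilon^{-g}$ subspaces of dimension at most $g$. With probability $1-\delta$, one of them satisfies $v_{W_*}(F)\le\|D\|_2^2/32$.*

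*Proof.* Guess the number of significant cells. For each such $K$, start with the empty frame. Let $\eta>0$ be a small constant, chosen below.

*Magnifying a thin cell.* Suppose $\mathbb E_K\langle u,\widetilde X\rangle^2\le\eta^2$ for a unit vector $u$. By Markov's inequality and Lemma 4(iii), there is $R=R(k)$ such that the event $\{\|AX\|\le R,\ |\langle u,\widetilde X\rangle|\le R\eta\}$ carries half of $\mathbb E_KD^2$.

Let $\phi\in[0,1]$ equal one when $|\langle u,\widetilde X\rangle|\le R\eta$, vanish beyond $2R\eta$, and interpolate linearly. Then

$$\mathbb E\,\omega_1\phi\ge\theta_1:=\theta^2e^{-R^2}/2 .$$

Apply Lemma 12 to $\omega_1$ and a constant multiple of $\phi-\mathbb E[\phi\mid P_{W+B}X]$. For small enough $\vartheta$, it gives $\mathbb E\big[\omega_1\mathbb E[\phi\mid P_{W+B}X]\big]\ge\theta_1/2$.

Let $u_\perp$ be the part of $u$ in $(W+B)^\perp$. The Gaussian density bound gives $\mathbb E[\phi\mid P_{W+B}X]\le2R\eta/\|u_\perp\|$. As $\mathbb E\omega_1\le1$, we obtain $\|u_\perp\|\le4R\eta/\theta_1$.

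Let $\Gamma$ be the second moment of $(AX,X_B)$ on $K$. Its norm is at most $g$. Testing it on $u-u_\perp$ shows that its least eigenvalue is at most $g\eta^2$. These constants do not depend on $\eta$, so we can fix $\eta$ with $\det(\Gamma+\eta^2I)\le1/16$. One guess from (3) now gives a fitting frame with at least twice the value of $J$.

Since $J\le g\varepsilon^{-1/3}$, within $O(\log(g/\varepsilon))$ steps we reach a frame with

$$\mathbb E_K\widetilde X\widetilde X^\top\succeq\eta^2I. \tag{14}$$

Guess this step, and apply Lemma 12 to $\omega_2$ with a tolerance fixed below. Let $W_*$ be spanned by the resulting spaces $W+B$ for all significant cells, together with the weights of $G$.

*Controlling the residual.* Put $e=D-\mathbb E[D\mid P_{W_*}X]$, so that $\|e\|_2\le\|D\|_2$. Then

$$v_{W_*}(F)=\|e\|_2^2=\sum_K\langle D\mathbf 1_K,e\rangle .$$

It suffices to bound each term by $\theta\|D\|_2^2$. For an insignificant cell, this is Cauchy–Schwarz.

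For a significant cell, use its final frame and write $D=\langle b,\widetilde X\rangle$ on $K$. By (14) and Lemma 5,

$$\eta^2\|b\|^2\le\|D\|_2^2/\gamma(K)\le gJ(A)\|D\|_2^2. \tag{15}$$

Write $K=\{\langle n_i,\widetilde X\rangle>0\text{ for all }i\}$ with at most $2k$ unit normals. Put $\nu=\|AX\|+|\langle b,\widetilde X\rangle|/\|b\|$. For a large constant $R'$, let $\psi$ be the product of $R'\min_i\langle n_i,\widetilde X\rangle$ and $2-\nu/R'$, each clipped to $[0,1]$. Then $\psi$ vanishes outside $K$. By (14), Lemma 4(iii) and Markov's inequality, $\mathbb P_K(\psi\ne1)\le g/R'$. Lemma 4(iii) lets us fix $R'$ so that

$$\|D\mathbf 1_K-D\psi\|_2\le\theta\|D\|_2/2 .$$

By (15), the function $\phi=\psi\,e^{\|AX\|^2}\langle b,\widetilde X\rangle/(\sqrt{J(A)}\|D\|_2)$ is bounded by $g$ and is $g$-Lipschitz in $\widetilde X$. Since $AX$ is determined by $P_{W_*}X$,

$$\langle D\psi,e\rangle=\|D\|_2^2\;\mathbb E\big[\omega_2\,(\phi-\mathbb E[\phi\mid P_{W_*}X])\big].$$

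The conditional expectation averages only over directions in $W^\perp$, so it preserves both bounds on $\phi$. The difference in parentheses has mean zero given $P_{W+B}X$. For a small enough tolerance, Lemma 12 bounds the right side by $\theta\|D\|_2^2/2$, as required. □

## 7 THE LEARNERS AND PROOF OF THEOREM 3

For part (a), run Proposition 10 with $p=\sqrt\varepsilon/g$. By Lemma 11, one listed subspace has residual variance at most $\varepsilon/16$. Lemma 7(ii) returns a proper hypothesis of risk at most $\varepsilon$. Forming and diagonalizing the matrices on all branches costs $\varepsilon^{-g}\widetilde O(d^3)$ operations.

For part (b), use Algorithm 1.

> **Algorithm 1** Learning at the optimal accuracy exponent
>
> 1. Set $\varepsilon'=\varepsilon/3$ and $G_0=0$.
> 2. For $i=1,\dots,\lceil\log_{4/3}(1/\varepsilon')\rceil$:
>    - Run Proposition 13 on the labels $Y-G_{i-1}(X)$ at accuracy $\varepsilon'$.
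>    - Apply Lemma 7(ii) to the listed subspaces, obtaining $G_i$.
> 3. Select among all $G_i$ by Lemma 7(i).

The initial risk is at most one. If the current risk is $R\ge\varepsilon'$, the next is at most $R/4+\varepsilon'/2\le3R/4$. Some iterate therefore has risk at most $\varepsilon'$, and the final selection has risk at most $9\varepsilon'/4<\varepsilon$.

Each batch is fresh. Conditioning on the past and dividing $\delta$ among the batches changes only logarithmic factors. Each round explores $\varepsilon^{-g}$ branches and handles tensors with $g\,d^g$ entries, which gives the operation count. □

## 8 CONCLUSION

For signed networks of fixed width, exact labels give the rate $d\varepsilon^{-1/3}$. Polynomial-time learners attain its dimension exponent and its accuracy exponent separately. For $k\ge12$, statistical query and low-degree bounds rule out attaining both together, and with a width-independent power of $d$ the threshold is $1/2$.

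Two quantitative questions remain. The moment order in Lemma 12 comes from compactness, and reducing it to $O(k)$ would match Theorem 2. It is also unknown whether twelve is the smallest width at which a gap appears.

## A CELLS AND FRAMES

*Proof of Lemma 4.* On $K$, we have $P_VX=\varrho\Theta$, where $\varrho\sim\chi_r$ is independent of the direction $\Theta$. The component in $V^\perp$ is an independent standard Gaussian. Thus $\Sigma_K$ is block diagonal, equals the identity on $V^\perp$, and has trace $r$ on $V$. Also, every linear form satisfies

$$(\mathbb E_K\xi)^2\le\frac{(\mathbb E\varrho)^2}r\,\mathbb E_K\xi^2\le(1-1/g)\,\mathbb E_K\xi^2 .$$

Covariances and second moments on $K$ are therefore comparable within a factor $g$.

The conditional law is log-concave. A log-concave vector in $\mathbb R^n$ has density at most $C_n(\det\operatorname{Cov})^{-1/2}$, and a log-concave scalar satisfies $\mathbb E\xi^4\le C(\mathbb E\xi^2)^2$ (Lovász & Vempala, 2007, Section 5). These facts and Cauchy–Schwarz give (iii). For (ii), apply the density bound to the components of $\xi$ along eigenvectors of $\Gamma$ with eigenvalue at least one, and integrate $e^{-\|\cdot\|^2}$.

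The density of $P_VX$ on $K$ has supremum $(2\pi)^{-r/2}/\gamma(K)$, so $\det\Sigma_K\le g\gamma(K)^2$. Its entropy is $\frac r2\log(2\pi e)+\log\gamma(K)$. Gaussians maximize entropy for a given second moment, so $\det\Sigma_K\ge\gamma(K)^2$. Since all eigenvalues on $V$ are at most $r$, the least is at least $\gamma(K)^2/g$. □

*Proof of Lemma 5.* A unit vector $u\in W$ equals $A^\top b$ with $\|b\|<1$, so $u^\top\Sigma_Ku<1$. Hence $W\cap V^\perp=\{0\}$ and $\dim W\le r$. The matrix $\mathbb E_K\widetilde X\widetilde X^\top$ has norm at most $g$. It equals the identity on $(V+W)^\perp$, whose codimension is at most $4k$. Its determinant is $J(A)^2\det\Sigma_K$. Both bounds now follow from Lemma 4(i). □

## B THE STATISTICAL LOWER BOUND

Let $n=d-2$, write $x=(w,z_0,z)$, and draw $\theta$ uniformly from the unit ball of $\mathbb R^n$. For $\alpha\le1$ and $t=z_0+\langle\theta,z\rangle$, put

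$$F_\theta=\tfrac18[\sigma(t+\alpha w)+\sigma(t-\alpha w)-2\sigma(t)]=\tfrac18(\alpha|w|-|t|)_+\in\mathcal F_3 .$$

Then $\|F_\theta\|_2^2\ge c_0\alpha^3$. The Gram determinant of $(1,\theta)$ and $(1,\theta')$ is at least $\|\theta-\theta'\|^2$. The bivariate Gaussian density bound therefore gives $\langle F_\theta,F_{\theta'}\rangle\le C\alpha^4/\|\theta-\theta'\|$. Choose $c_0\alpha^3=4\varepsilon$. The set of $\theta$ for which a fixed function has risk at most $\varepsilon$ then has diameter at most $C_1\alpha$.

Each label is nonzero with probability at most $\alpha$. If $N\le n/(40\alpha)$, then with probability at least $0.9$ there are at most $n/4$ nonzero labels.

Fix the inputs and the learner's randomness. For an index set $S$ of size at most $n/4$, consider the output obtained from the true labels on $S$ and zeros elsewhere. It depends only on a projection of $\theta$ of dimension $j\le n/4$. The product of the unit balls in dimensions $j$ and $n-j$ lies in the ball of radius $\sqrt2$. By Fubini's theorem, this output is accurate with probability at most $2^{n/2}(C_1\alpha)^{3n/4}$.

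There are at most $\alpha^{-n/4}(1+\alpha)^N\le\alpha^{-n/4}e^{n/40}$ sets $S$. The total success probability is thus at most $0.1+(C\sqrt\alpha)^n$, which is below $1/2$ for small $\varepsilon$. □

## C ESTIMATING THE SECOND MOMENTS

Draw $t$ uniformly from $[2,T]$ for each example. Let $\omega=(T-2)t^{n-1}\psi_t$ if the example passes (13), and $\omega=0$ otherwise. Then $0\le\omega\le g$. By Cauchy–Schwarz, $\mathbb E\,\omega(ZZ^\top-P)$ is within $g\Lambda^{-1/2}$ of $QM$ in operator norm. Since $Q\ge p$, a large enough constant in $\Lambda=g/p^2$ makes this bias at most $\zeta Q/2$ and ensures $\mathbb P(\omega\ne0)\le2Q$.

For a unit vector $b$ and $j\ge2$, Hölder's inequality with exponent $\log(e/p)$ gives

$$\mathbb E\big|\omega(\langle b,Z\rangle^2-\|Pb\|^2)\big|^j\le j!\,Q\,(g\log(e/p))^j .$$

Apply Bernstein's inequality on a $1/4$-net of the sphere of size $9^d$. With probability $1-\delta'$, the sample mean has operator error at most $\zeta Q/2$ once

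$$N\ge gp^{-1}\log^2(e/p)\,(d+\log(1/\delta')).$$

The estimate is symmetric and vanishes on $W+B$. Only its eigenvectors are used, so $Q$ need not be known. Proposition 10 uses $g\log(1/p)$ such batches.

## D PROOF OF LEMMA 11

Put $P=P_{W_*^\perp}$. Write $F(x)=\langle\mu,x\rangle+\sum_ib_i|\langle u_i,x\rangle|$, with unit vectors $u_i$ and $\sum_i|b_i|\le1/2$. Since $\mu=\mathbb E\nabla F$, (12) gives $\|P\mu\|\le2p$.

Use the distance $\min_\pm\|u_i\pm u_j\|$. For some $\eta=2p(65k^2)^j$ with $0\le j\le k^2$, no distance lies in $(\eta,65k^2\eta]$. We may assume $8k\eta\le1$, since otherwise $p\ge1/g$ and the claim is trivial. Distance at most $\eta$ is then an equivalence relation. In each class $I$, choose a representative $u_I$ and flip signs so that $\|u_i-u_I\|\le\eta$.

Fix $I$ and write $X=X_0+tu_I$ with $X_0\perp u_I$. The standard deviation of $\langle u_i,X_0\rangle$ is at most $\eta$ for $i\in I$, and at least $65k^2\eta/\sqrt2$ otherwise. With probability at least $3/4$, therefore,

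$$|\langle u_i,X_0\rangle|\le2k\eta\quad(i\in I),\qquad|\langle u_i,X_0\rangle|>8k\eta\quad(i\notin I).$$

Independently, $4k\eta\le|t|\le8k\eta$ with probability at least $1.9k\eta$. The joint event has probability above $2p$. By (12), it contains a point for which both $X_0+tu_I$ and $X_0-tu_I$ satisfy $\|P\nabla F\|\le p$.

Between these two points, exactly the units in $I$ change sign, all in the same direction. Subtracting the gradients gives $\|P\sum_{i\in I}b_iu_i\|\le p$. With $b_I=\sum_{i\in I}b_i$, it follows that $|b_I|\|Pu_I\|\le p+\eta$. Thus $F$ is within $2p+\eta+k(p+\eta)\le gp$ in $L_2$ of

$$\langle P_{W_*}\mu,x\rangle+\sum_Ib_I|\langle P_{W_*}u_I,x\rangle| ,$$

which depends only on $P_{W_*}x$. □

## E PROOF OF LEMMA 12

*Moments control Lipschitz tests.* Fix $n,R,\vartheta$. We claim that there is an integer $m_0$ with the following property. Let $\Upsilon$ be a signed measure on $\mathbb R^n$ with $\int e^{\|x\|}d|\Upsilon|\le R$. If its moments of degree at most $m_0$ are at most $1/m_0$ in magnitude, then $|\int\phi\,d\Upsilon|\le\vartheta$ for every 1-Lipschitz $\phi$ with $|\phi|\le1$.

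Otherwise, take counterexamples with $m_0\to\infty$. Along a subsequence, their positive and negative parts converge weakly and the test functions converge locally uniformly. The limiting signed measure has a finite exponential moment, and all its moments vanish. Its Fourier transform is analytic and hence zero. This contradicts the lower bound $\vartheta$.

*The weights.* For every subspace $S$ of dimension at most $4k$,

$$\mathbb E\,|\omega|\,e^{\|AX\|+\|P_SX\|}\le g. \tag{16}$$

For $\omega_1$ this follows from the radial property. For $\omega_2$, also use Cauchy–Schwarz and $\mathbb Ee^{-\|AX\|^2}\le1/J(A)$.

Put $Z=P_{W^\perp}X$ and $U=P_{W^\perp}V$. For each monomial $\mathfrak m$ of degree at most $m_0$ and each $1\le j\le m_0$, let

$$T_{\mathfrak m,j}=\mathbb E[\omega\,\mathfrak m(AX)\,\mathbf h_j(Z)].$$

This symmetric tensor lies in $U^{\otimes j}$, since $\omega$ depends only on $P_{W+U}X$. The function $e^{-\|AX\|^2}\mathfrak m(AX)$ is bounded by $g$. By the radial property, each entry of the integrand has second moment at most $g\,\mathbb ED^4/\|D\|_2^4$ for $\omega_1$, and at most $gJ(A)$ for $\omega_2$. Both bounds are at most $g\varepsilon^{-1/3}$.

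*The subspace.* Flatten each tensor along its first index and concatenate the results. This gives a matrix of rank at most $2k$. Entrywise median-of-means estimates it to Frobenius error $\zeta$ from $g\zeta^{-2}d^{m_0}\varepsilon^{-1/3}\log(d/\delta)$ examples. Let $B$ be the leading left singular space of the estimate, of dimension $\min(2k,\dim W^\perp)$. The procedure is invariant under scaling, so $\|D\|_2$ need not be known.

The estimate is within $\zeta$ of a matrix of rank at most $2k$, so projecting it onto $B$ loses at most $\zeta$. Projecting the true matrix loses at most $2\zeta$. By symmetry,

$$\|T_{\mathfrak m,j}-P_B^{\otimes j}T_{\mathfrak m,j}\|_F\le2j\zeta. \tag{17}$$

Let $\Upsilon$ be the image of $(\omega-\mathbb E[\omega\mid P_{W+B}X])\,d\gamma$ under $X\mapsto(AX,P_{U+B}X)$. It lives in dimension at most $6k$, and (16) bounds its exponential moment by $g$. Its mixed moments are the tensors on the left of (17), together with those for $j=0$, which vanish. Choose $m_0$ from the claim, and then choose $\zeta$ so that all moments of degree at most $m_0$ are at most $1/m_0$.

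For $\phi$ as in the lemma, $\mathbb E\,\omega\phi=\int\bar\phi\,d\Upsilon$, where $\bar\phi=\mathbb E[\phi\mid P_{W+U+B}X]$. The function $\bar\phi$ is bounded by one and is 1-Lipschitz, so the claim gives $|\mathbb E\,\omega\phi|\le\vartheta$. □
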